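# Robust descent at the Gaussian rate on every convex set

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each gradient coordinate has a bounded second moment, robust gradient descent reaches an excess risk of order $d^2/n$, up to logarithms. Later methods reach $d\log(1/\delta)/n$, which is optimal only for the hardest parameter sets. We determine the optimal rate for each compact convex set, up to universal constants, once $n$ exceeds a threshold set by the condition number and the confidence. The rate is that of the least favourable Gaussian noise with the same coordinate variances. One algorithm attains it on all sets, in a single pass with $O(nd\log n)$ arithmetic and $O(n)$ projections. The main tool is a closed-form estimator whose error, measured by any convex function, is comparable to that of a Gaussian vector.

## 1 Introduction

We wish to minimize a risk $R(w)=\mathbb E\,l(w;z)$ over a convex set $\mathcal W\subset\mathbb R^d$ of diameter $\Delta$, given independent observations $z_1,\dots,z_n$. The gradient $l'(w;z)$ may be heavy-tailed. Its $j$th coordinate has second moment at most $v_j$, and the coordinates may depend on each other in any way.

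Holland [12] studied this problem for $\lambda$-smooth losses and a $\kappa$-strongly convex risk with a stationary point in $\mathcal W$. His main theorem states that $T$ steps of gradient descent with a coordinatewise robust estimate give, with probability $1-\delta$,
$$R(\widehat w_{(T)})-R^*\le O\big((1-\alpha)^T\big)+O\Big(\frac{\lambda \max_jv_j}{\kappa^2}\cdot\frac{d\,(\log(d/\delta)+d\log(\Delta n))}{n}\Big),\tag{1}$$
where $\alpha\in(0,1)$ sets the step size. He suggested that removing the extra factor $d$ would call for estimators that treat the gradient as a whole vector. We show that under his moment assumption, a suitable coordinatewise estimator is already optimal, whatever the shape of $\mathcal W$.

**Review of related work.** One line of work replaces $d^2$ by a trace bound $\tau$ on the gradient covariance [6, 13, 21]. Das et al. [5] and Liu [18] improved the confidence term using a bound $\sigma^2$ on the operator norm. Zhang et al. [27] reached the optimal order $(\tau+\sigma^2\log(1/\delta))/(\kappa n)$ for Lipschitz composite objectives, with unrestricted computation. Under coordinatewise bounds alone, both $\tau$ and $\sigma^2$ can equal $\sum_jv_j$. These results then give at best
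$$\frac{\log(1/\delta)\sum_jv_j}{\kappa n},\tag{2}$$
which ignores the shape of $\mathcal W$ and of $R$.

A second line treats particular structures. For $k$-sparse minimizers, coordinatewise estimates and a union bound give squared parameter error of order $k\log(d/\delta)/n$ [17, 20].

A third line treats general geometries, mostly in mean estimation [2, 7, 19, 22]. These estimators are built for a given norm or set, and are not known to run in polynomial time in general. The algorithm of [4] takes time polynomial in $1/\delta$. Under a bound on the whole covariance matrix, heavy tails can be strictly harder than Gaussian noise [1].

Our outer loop comes from variance reduction [11, 15], which Jiang and Pananjady [14] used for instance-dependent guarantees. The weighted average is that of [16]. Linear tilts of the risk are a known device for local lower bounds [9, 10]. Yang and Yuan [26] identified the Gaussian width as the minimax regret for linear objectives with Gaussian data.

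**Our contributions.**

- A closed-form estimator with a Gaussian comparison inequality for all convex functions, under second moments only (Theorem 3). This is the main new ingredient.
- An excess risk bound that is never of larger order than (2) in its statistical term, and is often much smaller (Theorem 6). It can stay bounded as $d\to\infty$ with all $v_j=1$. The loss need only be smooth in mean square, and no stationary point is required.
- A matching lower bound around every problem, already for Gaussian noise (Theorem 7).

**Content overview.** Section 2 describes the procedure, Section 3 states and discusses the results, and Section 4 concludes. All proofs are in Appendix A. We report no experiments.

## 2 Overview of proposed algorithm

Start with independent copies $x_1,\dots,x_m$ of a real variable $x$ with $\mathbb Ex^2\le v$, where $v>0$.

**Noise multiplication.** Draw independent standard Gaussians $\xi_1,\dots,\xi_m$, and give $x_i$ the weight $\xi_i^2$. Gaussian multipliers also appear in [3, 12], where they serve a PAC-Bayesian bound. Here their purpose is to let a weight pass continuously through zero. At that moment an observation can be exchanged for another without changing the estimate.

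**Truncation by a budget.** We cap the accumulated sum of squares, separately for each sign. Put
$$S_\pm(t)=\sum_{i=1}^m\xi_i^2x_i^2\,\mathbf 1\{0<\pm x_i\le t\},$$
$$\widehat x=\frac1m\int_0^\infty\frac{\min\{S_+(t),2mv\}-\min\{S_-(t),2mv\}}{t^2}\,dt.\tag{3}$$
Without the caps, (3) equals $m^{-1}\sum_i\xi_i^2x_i$. With them, observations are admitted in order of increasing size until the budget $2mv$ is spent. For vectors, we apply (3) to coordinate $j$ with $v=v_j$, using the same multipliers for all coordinates.

**Computational matters.** Let $t_1<\dots<t_k$ be the distinct positive observations, and let $t_{k+1}=\infty$. The positive half of the integral is
$$\sum_{i=1}^k\min\{S_+(t_i),2mv\}\,(t_i^{-1}-t_{i+1}^{-1}),$$
and the negative half is analogous. One sort and one cumulative sum therefore give $\widehat x$ exactly.

**Proposed learning algorithm.** Set
$$q=2+\log(1/\delta),\quad Q=\lambda/\kappa,\quad N=\lceil3600\,Q^2q\rceil,\quad m_t=\Big\lfloor\frac n4\max\{T^{-1},2^{t-T-1}\}\Big\rfloor .$$
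Let $\pi_{\mathcal W}$ be the Euclidean projection onto $\mathcal W$. Let $\mathrm{clip}(y,\tau)$ be the projection of $y$ onto the centred ball of radius $\tau$.

> **Algorithm 1.** Start from any $\widehat w_{(0)}\in\mathcal W$. For $t=1,\dots,T$, put $\widetilde w=\widehat w_{(t-1)}$ and do the following.
>
> 1. Take $m_t$ unused observations and fresh multipliers. Apply (3) to the vectors $l'(\widetilde w;z_i)$ to get $\widehat g_{(t)}$.
> 2. Set $w_N=\widetilde w$. For $s=N,\dots,N+m_t-1$, take an unused observation $z$ and compute
> $$y_s=l'(w_s;z)-l'(\widetilde w;z),\qquad \tau_s=\lambda\|w_s-\widetilde w\|\sqrt{s/q},$$
> $$w_{s+1}=\pi_{\mathcal W}\Big(w_s-\frac{2}{\kappa(s+1)}\big(\widehat g_{(t)}+\mathrm{clip}(y_s,\tau_s)\big)\Big).$$
> 3. Set $\widehat w_{(t)}=\sum_s s\,w_{s+1}\big/\sum_s s$.
>
> Return $\widehat w_{(T)}$.

Since $2\sum_tm_t\le n$, the data suffice. Each observation is used for at most two gradient evaluations. The set $\mathcal W$ enters only through its projection.

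## 3 Theoretical analysis

**Sketch of the argument.**

1. The estimate (3) has small bias and is Lipschitz in the multipliers, for all data.
2. Exchanging observations at weight zero turns sampling error into a Lipschitz function of a Gaussian vector.
3. Each stage nearly minimizes the risk tilted by the error of one gradient estimate. The comparison from step 2 controls the effect of this tilt.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $|Z|_p=(\mathbb E|Z|^p)^{1/p}$, and $C,c$ for positive universal constants. Let $G_\Sigma\sim N(0,\Sigma)$ and
$$\mathcal S=\{\Sigma\succeq0:\Sigma_{jj}\le v_j\text{ for all }j\}.$$
For a compact set $K\ni0$, let $h_K(x)=\max_{u\in K}\langle u,x\rangle\ge0$, and define
$$\gamma(K)=\max_{\Sigma\in\mathcal S}\mathbb E\,h_K(G_\Sigma),\qquad\rho(K)=\max_{u\in K}\sum_j\sqrt{v_j}\,|u_j|,\qquad\Gamma(K)=\gamma(K)+\sqrt q\,\rho(K).$$
These functionals are monotone and positively homogeneous in $K$. Note that $u^\top\Sigma u\le\rho(K)^2$ for all $u\in K$ and $\Sigma\in\mathcal S$.

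**Assumptions with examples.** The loss and the risk are differentiable, with $g(w):=\nabla R(w)=\mathbb E\,l'(w;z)$. We keep the numbering of [12].

- **A0.** $\mathcal W$ is compact and convex, with diameter $\Delta>0$.
- **A1′.** $\mathbb E\|l'(w;z)-l'(w';z)\|^2\le\lambda^2\|w-w'\|^2$ on $\mathcal W$.
- **A4.** $R$ is $\kappa$-strongly convex on $\mathcal W$. Its minimizer is $w^*$, and $R^*=R(w^*)$.
- **A5.** $\mathbb E\,l'_j(w;z)^2\le v_j$ for all $w\in\mathcal W$ and all $j$, where $v_j>0$.

Condition A1′ weakens the almost sure smoothness A1 of [12]. It implies A2, that $R$ is $\lambda$-smooth, so $Q\ge1$. Condition A3, that $g(w^*)=0$, is used only where stated. The loss need not be convex.

**Example 1 (Unbounded inputs).** Let $l(w;z)=(\langle w,x\rangle-y)^2/2$, with $\mathbb E\|x\|^4<\infty$, $\mathbb E\,y^2\|x\|^2<\infty$ and $\mathbb Exx^\top\succeq\kappa I$. Then A4 holds, A5 holds with finite $v_j$, and A1′ holds with $\lambda^2=\|\mathbb E\|x\|^2xx^\top\|_{\rm op}$. Almost sure smoothness fails unless $x$ is bounded.

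**Analysis of Algorithm 1 with discussion.** We begin in one dimension.

**Lemma 2 (Bias and sensitivity).** *The estimate (3) has the following properties.*

*(a) $|\mathbb E\widehat x-\mathbb Ex|\le\sqrt{3v/m}$.*

*(b) For arbitrary fixed data, $\|\nabla_\xi\widehat x\|^2\le16v/m$ for almost every $\xi\in\mathbb R^m$.*

The next result controls the joint law of all coordinates.

**Theorem 3 (Gaussian comparison).** *Let $\widehat x$ be computed from $m$ independent copies of a random vector $x$ with $\mathbb Ex_j^2\le v_j$ for all $j$. For every convex $\Phi:\mathbb R^d\to[0,\infty)$,*
$$\mathbb E\,\Phi(\widehat x-\mathbb E\widehat x)\le\sup_{\Sigma\in\mathcal S}\mathbb E\,\Phi\Big(\frac{6\pi}{\sqrt m}G_\Sigma\Big).$$

No relation between $m$ and $d$ is needed.

**Lemma 4 (Accuracy on an arbitrary set).** *In the setting of Theorem 3, every compact $K\ni0$ satisfies*
$$|h_K(\mathbb Ex-\widehat x)|_q\le32\,\Gamma(K)/\sqrt m .$$

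Take $K$ to be the dual unit ball of any norm. By Markov's inequality, the error in that norm is at most $32e\,\Gamma(K)/\sqrt m$ with probability $1-\delta$. This is the order of the Gaussian minimax rate [7] for the least favourable $\Sigma\in\mathcal S$. Yet (3) depends on neither the norm nor $\delta$. In one dimension, estimators that do not depend on $\delta$ were studied in [8].

For stage $t$, define
$$\theta_t=g(\widehat w_{(t-1)})-\widehat g_{(t)},\qquad f_t(w)=R(w)-\langle\theta_t,w\rangle,\qquad w_t^\circ=\arg\min_{\mathcal W}f_t,$$
and put $D_t=\|\widehat w_{(t-1)}-w_t^\circ\|$ and $\zeta_t=f_t(\widehat w_{(t)})-f_t(w_t^\circ)$.

**Lemma 5 (Inner loop).** *Conditionally on everything drawn before step 2 of stage $t$, we have $|\zeta_t|_q\le2\kappa ND_t^2/m_t$.*

The rate is defined by the sublevel sets of the risk. For real $n>0$, let
$$K_\varepsilon=\{w-w^*:w\in\mathcal W,\ R(w)\le R^*+\varepsilon\},\qquad\varepsilon_n=\inf\{\varepsilon>0:\Gamma(K_\varepsilon)\le\varepsilon\sqrt n\}.$$
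Let $\bar K_\varepsilon$ and $\bar\varepsilon_n$ be the same objects for the function $\frac\kappa2\|w-w^*\|^2$. Thus $\bar\varepsilon_n$ measures the shape of $\mathcal W$ near $w^*$. We check in Appendix A.1 that
$$\varepsilon_n\le\bar\varepsilon_n,\qquad\bar\varepsilon_{n/a}\le a\,\bar\varepsilon_n\ \ (a\ge1),\qquad\bar\varepsilon_n\le Q\,\varepsilon_n\ \text{ under A3}.\tag{4}$$

**Theorem 6 (Excess risk bounds).** *Assume A0, A1′, A4 and A5. Let $\delta\in(0,1)$, $T\ge1$ and $n\ge256\,TN$. With probability at least $1-\delta$,*
$$R(\widehat w_{(T)})-R^*\le\varepsilon_{n/10^6}+C\,\frac Nn\big(\bar\varepsilon_n+16^{-T}\kappa\Delta^2\big).\tag{5}$$
*The right side is at most $C(\bar\varepsilon_n+16^{-T}\kappa\Delta^2)$. If A3 holds and $n\ge QN$, it is also at most $C(\varepsilon_{n/10^6}+16^{-T}\kappa\Delta^2)$.*

As in (1), the statistical term does not depend on $T$. The largest allowed $T$ gives $16^{-T}\le e^{-cn/N}$. We have not optimized the constants.

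The leading term of (5) is unavoidable around every problem, up to a constant factor in the sample size.

**Theorem 7 (Lower bound).** *Fix any problem satisfying A0, A1′, A4 and A5. Let $\delta\le1/20$, $n\ge q+\log d$ and $0<\varepsilon<\varepsilon_{10^4n}$. There is $\Sigma\in\mathcal S$ for which the following holds. Consider the problems with observation $(z,y)$ and loss*
$$l(w;z)-\langle y,w\rangle,\qquad y\sim N(\theta,\Sigma)\text{ independent of }z,$$
*indexed by the vectors $\theta$ with $\theta_j^2\le v_j$ for all $j$. They all satisfy the four assumptions, with $6v_j$ in place of $v_j$. Every learner that uses $n$ observations has, on one of them, excess risk above $\varepsilon$ with probability greater than $\delta$.*

The learner may be randomized, may know everything except $\theta$, and has no limit on computation.

**Remark 8 (The minimax rate of each set).** Suppose that $\kappa|w_j-w_j'|\le\sqrt{v_j}$ for all $w,w'\in\mathcal W$ and all $j$. Then every loss $\frac\kappa2\|w-w^*\|^2$ with $w^*\in\mathcal W$ satisfies A5. Consider the class of all problems on $\mathcal W$ with parameters $\kappa,\lambda,(6v_j)$, without A3, and put $\varepsilon_n^*=\sup_{w^*\in\mathcal W}\bar\varepsilon_n$.

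Apply Theorem 7 to these quadratic losses and use (4). It follows that no learner can guarantee less than $10^{-4}\varepsilon_n^*$ at confidence $1-\delta$. Conversely, multiplying all $v_j$ by $6$ has the same effect on $\bar\varepsilon_n$ as dividing $n$ by $6$. So Theorem 6 guarantees $C(\varepsilon_n^*+e^{-cn/N}\kappa\Delta^2)$. In the range of the two theorems, the minimax rate is therefore $\varepsilon_n^*$, up to universal constants and the exponentially small term.

**Example 9 (Explicit rates).** We use the following fact. If $\Gamma(K_\varepsilon)\le a\sqrt{2\varepsilon}$ for all $\varepsilon$, then $\varepsilon_n\le2a^2/n$. Write $r=\sqrt{2\varepsilon/\kappa}$, so that $\|u\|\le r$ on $\bar K_\varepsilon$.

*(i) Any set.* Suppose $R(w)-R^*\ge\frac12\sum_j\kappa_j(w_j-w_j^*)^2$, for numbers $\kappa_j>0$ that the learner need not know. By Cauchy–Schwarz, $\gamma(K_\varepsilon)$ and $\rho(K_\varepsilon)$ are at most $(2\varepsilon\sum_jv_j/\kappa_j)^{1/2}$. Hence
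$$\varepsilon_n\le\frac{8q}{n}\sum_j\frac{v_j}{\kappa_j},\qquad\text{and likewise}\qquad\bar\varepsilon_n\le\frac{8q\sum_jv_j}{\kappa n}.$$
Thus (2) is the worst case of our bound.

*(ii) Sparsity.* Let $v_j=v$, let $\mathcal W$ be a centred $\ell_1$ ball, and let $w^*$ be a $k$-sparse point on its boundary. Then $\|u\|_1\le2\sqrt k\,r$ on $\bar K_\varepsilon$. For $t=\sqrt{2v\log(ed/k)}$ and $G=G_\Sigma$,
$$\langle u,G\rangle\le t\|u\|_1+r\Big(\sum_j(|G_j|-t)_+^2\Big)^{1/2},\qquad\mathbb E(|G_j|-t)_+^2\le ve^{-t^2/(2v)}.$$
It follows that $\bar\varepsilon_n\le Cvk(\log(ed/k)+q)/(\kappa n)$. The algorithm is not given $k$.

*(iii) No dependence on dimension.* Let $\kappa=v_j=1$ and $\mathcal W=\prod_{j\le d}[-j^{-2},j^{-2}]$. Splitting the coordinates at index $k$ bounds $\gamma(\bar K_\varepsilon)$ and $\rho(\bar K_\varepsilon)$ by $\min\{4,\,r\sqrt k+2/k\}$. Taking $k=\lceil r^{-2/3}\rceil$ gives $\bar\varepsilon_n\le C(q/n)^{3/4}$ for every $d$ and every $w^*$. By comparison, (1) grows like $d^2$ and (2) like $d$.

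**Remark 10 (Comparison and limits).** The gain over (2) can be polynomial in $d$. A union bound over coordinates, as in [17, 20], would replace $\Gamma$ by a multiple of $\rho\sqrt{q+\log d}$. That loses up to a factor $\log d$ in sample size, which Theorem 3 removes on all sets at once.

Theorem 6 has two limits. First, it needs $n\ge CQ^2q$. This threshold has no explicit dependence on $d$, but (1) and the bounds of [18, 27] do not require it. Second, our optimality claims concern the model A5. If the covariance is also known to have a small operator norm, the confidence term of [27] can be smaller than ours.

## 4 Conclusion

Under coordinatewise second moments, heavy tails cost only a constant factor relative to the least favourable Gaussian noise, on any compact convex set. This needs no vector-valued robust subroutine. Sorting each coordinate and capping a randomly weighted sum of squares is enough. We do not know whether the same rate is attainable without smoothness, or with fewer than order $Q^2q$ observations.

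## A Technical appendix

### A.1 Preliminaries

**Cited inequalities.** We use three standard results.

- *Maurey–Pisier* [24, Theorem 2.2]. Let $H:\mathbb R^m\to\mathbb R^d$ be Lipschitz with Jacobian $H'$, let $\xi,\xi'$ be independent standard Gaussian vectors, and let $\Phi$ be convex. Then
$$\mathbb E\,\Phi(H(\xi)-\mathbb EH(\xi))\le\mathbb E\,\Phi\big(\tfrac\pi2H'(\xi)\xi'\big).\tag{6}$$
- *Gaussian Poincaré.* An $L$-Lipschitz real function of $\xi$ has variance at most $L^2$. Hence each of its medians is within $L$ of its mean.
- *Bretagnolle–Huber* [25, Chapter 2]. For probability measures $P,P'$ and any event $A$, we have $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.

**A martingale bound.** Let $X_s$ be finitely many martingale differences. Suppose $|X_s|\le B_s$ and the conditional variance of $X_s$ is at most $\sigma_s^2$, where $B_s,\sigma_s\in L_q$ are predictable. For $q\ge2$,
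$$\Big|\sum_sX_s\Big|_q^2\le q^2\max_s|B_s|_q^2+eq\sum_s|\sigma_s|_q^2.\tag{7}$$
This is a variant of the Rosenthal–Burkholder inequality [23], and we include a proof. Let $M$ be the sum of the terms before $X_s$, and let $y\ge\max\{|M|_q,\,q|B_s|_q\}$ be positive. Taylor's formula and Hölder's inequality give
$$\mathbb E|M+X_s|^q\le\mathbb E|M|^q+\frac{q^2}2\mathbb E\big[(|M|+B_s)^{q-2}\sigma_s^2\big]\le y^q\Big(1+\frac{eq^2|\sigma_s|_q^2}{2y^2}\Big).$$
Since $(1+a)^{2/q}\le1+2a/q$, we get $|M+X_s|_q^2\le y^2+eq|\sigma_s|_q^2$. Induction, started at $y=q\max_s|B_s|_q$, proves (7).

**Properties of the rate.** Let $a\ge1$. Convexity gives $K_{a\varepsilon}\subset aK_\varepsilon$, so $\Gamma(K_\varepsilon)/\varepsilon$ is non-increasing. The inequality $\Gamma(K_\varepsilon)\le\varepsilon\sqrt n$ therefore holds for all $\varepsilon>\varepsilon_n$ and fails for all $\varepsilon<\varepsilon_n$. The same is true of $\bar K_\varepsilon$ and $\bar\varepsilon_n$.

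Strong convexity gives $K_\varepsilon\subset\bar K_\varepsilon$. Convexity of $\mathcal W$ gives $\bar K_{a\varepsilon}\subset\sqrt a\,\bar K_\varepsilon$. These prove the first two claims of (4). Under A3, smoothness gives $\bar K_{\varepsilon/Q}\subset K_\varepsilon$. Hence $\bar K_{Q\varepsilon}\subset QK_\varepsilon$, which proves the third.

### A.2 Proofs of results in the main text

**Proof of Lemma 2.** (a) By (3),
$$\frac1m\sum_i\xi_i^2x_i-\widehat x=\frac{I_+-I_-}{m},\qquad I_\pm=\int_0^\infty\frac{(S_\pm(t)-2mv)_+}{t^2}\,dt\ge0.$$
Let $S=S_\pm(t)$. Then $\mathbb ES\le mv$ and $\operatorname{Var}S\le3mvt^2$. Using $(a-b)_+\le a^2/(4b)$ for $b>0$,
$$(S-2mv)_+\le(S-\mathbb ES-mv)_+\le\frac{(S-\mathbb ES)^2}{4mv}.$$
Also $(S-2mv)_+\le S$. Therefore
$$\mathbb EI_\pm\le\int_0^\infty\min\Big\{\frac34,\frac{mv}{t^2}\Big\}\,dt=\sqrt{3mv}.$$
Both expectations lie in $[0,\sqrt{3mv}]$, and $\mathbb E\xi_i^2x_i=\mathbb Ex$. This proves (a).

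(b) Discard the null set of $\xi$ on which $S_+(t)$ or $S_-(t)$ equals $2mv$ for some $t$. Since $S_+$ is non-decreasing, for $x_i>0$ we have
$$\Big|\frac{\partial\widehat x}{\partial\xi_i}\Big|=\frac{2|\xi_i|x_i^2}{m}\int_{x_i}^\infty\frac{\mathbf 1\{S_+(t)<2mv\}}{t^2}\,dt\le\frac{2|\xi_i|x_i}{m}\,\mathbf 1\{S_+(x_i)<2mv\}.$$
Consider the indices for which the last indicator is one. The sum of $\xi_i^2x_i^2$ over them is at most the value of $S_+$ at the largest such $x_i$, so it is below $2mv$. The positive observations thus contribute at most $8v/m$ to $\|\nabla_\xi\widehat x\|^2$. The same holds for the negative ones. ∎

**Proof of Theorem 3.** Write $Z\prec a$ if $\mathbb E\Phi(Z)\le\sup_{\Sigma\in\mathcal S}\mathbb E\Phi(aG_\Sigma)$ for all convex $\Phi\ge0$. This relation is preserved by a change of sign of $Z$. By Jensen's inequality, it is also preserved by conditional expectation. Moreover, $Z\prec a$ and $Z'\prec a'$ imply $Z+Z'\prec a+a'$ for any joint law, because
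$$\Phi(Z+Z')\le\frac a{a+a'}\Phi\Big(\frac{a+a'}aZ\Big)+\frac{a'}{a+a'}\Phi\Big(\frac{a+a'}{a'}Z'\Big).$$

*Step 1: exchanging observations.* Let $A(X;\xi)$ be the vector estimate computed from the sample $X=(x_1,\dots,x_m)$. It depends on $\xi$ only through the $|\xi_i|$. Let $X'$ be an independent copy of $X$. Form a sample $Y$ whose $i$th entry is $x_i$ if $\xi_i\ge0$ and $x_i'$ otherwise. Let $Y'$ hold the remaining entries.

For each fixed $\xi$, these exchanges preserve the law of $(X,X')$. Hence $Y$, $Y'$ and $\xi$ are independent, and
$$H(\xi):=A(Y;\xi)$$
has the law of $\widehat x$. Also $H(-\xi)=A(Y';\xi)$ almost surely.

*Step 2: $H$ is Lipschitz.* Fix $X$ and $X'$. In coordinate $j$ of $H$,
$$S_\pm(t)=\sum_i(\xi_i)_+^2\,x_{ij}^2\mathbf 1\{0<\pm x_{ij}\le t\}+\sum_i(-\xi_i)_+^2\,(x'_{ij})^2\mathbf 1\{0<\pm x'_{ij}\le t\}.$$
This is continuously differentiable in $\xi$. It is a step function of $t$, with jumps in a finite set that does not depend on $\xi$. So $H$ is locally Lipschitz on all of $\mathbb R^m$.

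On each open orthant $Y$ is constant, so Lemma 2(b) gives $\|\nabla H_j\|^2\le16v_j/m$ almost everywhere. Thus $H$ is Lipschitz, and $H'(\xi)H'(\xi)^\top\in(16/m)\mathcal S$ almost everywhere.

Put $M=\mathbb E[H(\xi)\mid X,X']$ and apply (6) conditionally on $X,X'$. Given $\xi$, the vector $H'(\xi)\xi'$ is Gaussian with covariance in $(16/m)\mathcal S$. We obtain
$$H(\xi)-M\prec\frac{2\pi}{\sqrt m},\qquad H(-\xi)-M\prec\frac{2\pi}{\sqrt m}.\tag{8}$$

*Step 3: the conditional mean.* By (8), $H(\xi)-H(-\xi)\prec4\pi/\sqrt m$. Let $\bar A(\cdot)=\mathbb E_\xi A(\cdot\,;\xi)$. By the independence in Step 1,
$$\bar A(Y)-\mathbb E\widehat x=\mathbb E[H(\xi)-H(-\xi)\mid Y]\prec4\pi/\sqrt m.$$
The sample $Y$ is a function of $X$, $X'$ and the signs of the $\xi_i$. The magnitudes $|\xi_i|$ are independent of all of these. Hence $M=\mathbb E[\bar A(Y)\mid X,X']$, and so $M-\mathbb E\widehat x\prec4\pi/\sqrt m$. Adding the first relation in (8) gives $H(\xi)-\mathbb E\widehat x\prec6\pi/\sqrt m$. ∎

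**Proof of Lemma 4.** For $\Sigma\in\mathcal S$, the map $x\mapsto h_K(\Sigma^{1/2}x)$ is $\rho(K)$-Lipschitz. A standard Gaussian variable has $L_q$ norm at most $\sqrt q$. So (6) gives
$$|h_K(G_\Sigma)|_q\le\gamma(K)+\tfrac\pi2\sqrt q\,\rho(K)\le\tfrac\pi2\Gamma(K).$$
Theorem 3 with $\Phi(x)=h_K(-x)^q$ now yields $|h_K(\mathbb E\widehat x-\widehat x)|_q\le3\pi^2\Gamma(K)/\sqrt m$. Lemma 2(a) yields $h_K(\mathbb Ex-\mathbb E\widehat x)\le\sqrt{3/m}\,\rho(K)$. The claim follows because $h_K$ is subadditive and $3\pi^2+\sqrt3<32$. ∎

**Proof of Lemma 5.** We work conditionally and drop the index $t$. Let $\mathbb E_s$ denote expectation given the past before iteration $s$. Put
$$a_s=\|w_s-w^\circ\|,\qquad b_s=\|w_s-\widetilde w\|\le a_s+D,\qquad\nu_s=\mathrm{clip}(y_s,\tau_s)-\mathbb E_sy_s.$$
The update direction is $\nabla f(w_s)+\nu_s$.

*Step 1: the noise.* By A1′, $\mathbb E_s\|y_s\|^2\le\lambda^2b_s^2\le\tau_s^2$. Clipping therefore fixes $\mathbb E_sy_s$. It is also $1$-Lipschitz, and it moves $y_s$ by at most $\|y_s\|^2/(4\tau_s)$. Hence
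$$\|\nu_s\|\le2\tau_s,\qquad\mathbb E_s\|\nu_s\|^2\le\lambda^2b_s^2,\qquad\|\mathbb E_s\nu_s\|\le\tfrac14\lambda b_s\sqrt{q/s}.\tag{9}$$
If $b_s=0$, then $\nu_s=0$ and (9) is trivial.

*Step 2: descent.* Let $\alpha_s=2/(\kappa(s+1))$ and $p_s=\|w_{s+1}-w_s\|$. Smoothness with strong convexity, the optimality of the projection, and Young's inequality give, respectively,
$$f(w_{s+1})-f(w^\circ)\le\langle\nabla f(w_s),w_{s+1}-w^\circ\rangle+\tfrac\lambda2p_s^2-\tfrac\kappa2a_s^2,$$
$$\langle\nabla f(w_s)+\nu_s,w_{s+1}-w^\circ\rangle\le\frac{a_s^2-a_{s+1}^2-p_s^2}{2\alpha_s},$$
$$-\langle\nu_s,w_{s+1}-w_s\rangle\le\alpha_s\|\nu_s\|^2+\frac{p_s^2}{4\alpha_s}.$$
Add these inequalities. The coefficient of $p_s^2$ is non-positive, because $s\ge N$ implies $\alpha_s\le1/(2\lambda)$. Multiply by $s$ and sum over $N\le s<S$. This gives
$$0\le L_S:=\sum_{s=N}^{S-1}s\big(f(w_{s+1})-f(w^\circ)\big)+\frac\kappa4S(S-1)a_S^2\le\frac\kappa4N(N-1)D^2+\sum_{s=N}^{S-1}U_s,\tag{10}$$
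where $U_s=\frac2\kappa\|\nu_s\|^2-s\langle\nu_s,w_s-w^\circ\rangle$.

Let $A_s=4\tau_s/\kappa+sa_s$ and $\sigma_s=\lambda b_sA_s$. Both are predictable, and $|U_s|\le A_s\|\nu_s\|$. By (9),
$$\mathbb E_sU_s^2\le\sigma_s^2,\qquad|U_s-\mathbb E_sU_s|\le4\sigma_s\sqrt{s/q},\qquad\mathbb E_sU_s\le\tfrac12\sigma_s\sqrt{q/s}.\tag{11}$$

*Step 3: induction.* We show that $|a_s|_{2q}\le2D\sqrt{N/s}$. This holds at $s=N$, where $a_N=D$. Suppose it holds for $N\le s<S$. For these $s$, we have $|b_s|_{2q}\le3D$ and
$$|A_s|_{2q}\le12QD\sqrt{s/q}+2D\sqrt{Ns}\le3D\sqrt{Ns}.$$
By Cauchy–Schwarz, $|\sigma_s|_q\le\beta\sqrt{s/q}$ with $\beta=9\lambda D^2\sqrt{Nq}$. The choice of $N$ gives $\beta\le\frac3{20}\kappa ND^2$.

By (11), $\sum_s\mathbb E_sU_s$ is bounded above by a variable whose $L_q$ norm is at most $\beta(S-1)/2$. By (7) and (11),
$$\Big|\sum_{s=N}^{S-1}(U_s-\mathbb E_sU_s)\Big|_q\le\sqrt{16+e}\;\beta(S-1).$$
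Inserting both bounds in (10),
$$|L_S|_q\le\Big(\frac\kappa4ND^2+5\beta\Big)(S-1)\le\kappa ND^2(S-1).$$
Thus $|a_S|_{2q}^2\le4ND^2/S$, which closes the induction.

Finally take $S=N+m$. Then $\sum_{s=N}^{S-1}s\ge m(S-1)/2$. Convexity of $f$ gives $\zeta\le2L_S/(m(S-1))$, and the lemma follows. ∎

**Proof of Theorem 6.** The condition on $n$ gives $m_t\ge64N$ and $m_t\ge2^{t-T}n/16$. Fix $r>0$ with $\kappa r^2/2>\bar\varepsilon_n$, and fix $\varepsilon>\varepsilon_{n/10^6}$. Let $B=\bar K_{\kappa r^2/2}$ and $K=K_\varepsilon$. These sets are deterministic. Lemma 4, applied conditionally on the start of each stage, gives
$$|h_B(\theta_t)|_q\le64\,\kappa r^2\,2^{(T-t)/2},\qquad|h_K(\theta_T)|_q\le0.128\,\varepsilon.\tag{12}$$

*Step 1: the tilted minimizers.* Let $r_t=\|w_t^\circ-w^*\|$. Both $R(w_t^\circ)-R^*$ and $f_t(w^*)-f_t(w_t^\circ)$ are at least $\kappa r_t^2/2$. Adding them gives $\kappa r_t^2\le\langle\theta_t,w_t^\circ-w^*\rangle$. If $r_t>r$, then $(r/r_t)(w_t^\circ-w^*)\in B$, so $\kappa r\,r_t\le h_B(\theta_t)$. In either case $r_t\le r+h_B(\theta_t)/(\kappa r)$. By (12),
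$$|r_t|_q\le65\,r\,2^{(T-t)/2}.$$

*Step 2: distance control.* Lemma 5 and Jensen's inequality give
$$|\sqrt{\zeta_t}|_q\le\sqrt{2\kappa N/m_t}\;|D_t|_q.\tag{13}$$
By strong convexity, $D_{t+1}\le\sqrt{2\zeta_t/\kappa}+r_t+r_{t+1}$. Since $m_t\ge64N$,
$$|D_{t+1}|_q\le\tfrac14|D_t|_q+130\,r\,2^{(T-t)/2}.$$
We have $D_1\le\Delta$. Summing a geometric series of ratio $\sqrt2/4$ gives $|D_T|_q\le4^{1-T}\Delta+300r$.

*Step 3: the last stage.* Apply Markov's inequality to (12) and (13). With probability at least $1-2e^{-q}\ge1-\delta$,
$$h_K(\theta_T)\le\frac\varepsilon2,\qquad\zeta_T\le32e^2\,\frac{\kappa N}n\big(4^{1-T}\Delta+300r\big)^2.$$
Let $\mathcal E=R(\widehat w_{(T)})-R^*$. Since $f_T(\widehat w_{(T)})\le f_T(w^*)+\zeta_T$,
$$\mathcal E\le\langle\theta_T,\widehat w_{(T)}-w^*\rangle+\zeta_T.$$
If $\mathcal E>\varepsilon$, convexity gives $(\varepsilon/\mathcal E)(\widehat w_{(T)}-w^*)\in K$. On the event above, the inner product is then at most $\mathcal E/2$. Hence $\mathcal E\le\max\{\varepsilon,2\zeta_T\}$ on that event.

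The algorithm does not depend on $\varepsilon$ or $r$. Letting both decrease to their lower limits proves (5). The two consequences follow from (4) and $\varepsilon_n\le\varepsilon_{n/10^6}$. ∎

**Proof of Theorem 7.** A linear term does not affect A1′ or A4. The new second moments are at most $(\sqrt{v_j}+\sqrt{2v_j})^2\le6v_j$.

Write $K=K_\varepsilon$, and write $\gamma,\rho,\Gamma$ for its three functionals. By the choice of $\varepsilon$, we have $\Gamma>100\,\varepsilon\sqrt n$. Define
$$F(\theta)=\max_{w\in\mathcal W}\{\langle\theta,w-w^*\rangle-R(w)+R^*\}.$$
This function is convex and non-negative, with $F(0)=0$ and $F\ge h_K-\varepsilon$. The excess risk in problem $\theta$ is
$$E_\theta(w)=F(\theta)+R(w)-R^*-\langle\theta,w-w^*\rangle\ge0.$$
Since $E_a(w)\ge0$, all vectors $a,b$ and all $w\in\mathcal W$ satisfy
$$E_{a+b}(w)+E_{a-b}(w)\ge F(a+b)+F(a-b)-2F(a).\tag{14}$$

*Case 1: $\gamma\le2\sqrt q\,\rho$.* Then $\sqrt q\,\rho\ge\Gamma/3$. Choose $\sigma$ with $\sigma_j=\pm\sqrt{v_j}$ and $h_K(\sigma)=\rho$. Take $\Sigma=\sigma\sigma^\top$ and $b=\frac14\sqrt{q/n}\,\sigma$. Both $b$ and $-b$ are admissible. By (14),
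$$E_b(w)+E_{-b}(w)\ge F(b)\ge\frac{\Gamma}{12\sqrt n}-\varepsilon>2\varepsilon.$$
So no output is $\varepsilon$-optimal for both problems. The divergence between the two sample laws is $q/8$. By the Bretagnolle–Huber inequality, one of the two failure probabilities is at least $\frac14e^{-q/8}=\frac14e^{-1/4}\delta^{1/8}$. This exceeds $\delta$ when $\delta\le1/20$.

*Case 2: $\gamma>2\sqrt q\,\rho$.* Let $\Sigma$ attain $\gamma$. Every median of $h_K(G_\Sigma)$ is at least $\gamma-\rho\ge\Gamma/3$.

Draw $\theta\sim N(0,\Sigma/(16n))$. Let $a=\frac1{17n}\sum_iy_i$ be its posterior mean, and let $b=\theta-a$. Then $b\sim N(0,\Sigma/(17n))$ is independent of the data and of the learner's output $\widehat w$. Also $a\sim N(0,\Sigma/(272n))$. Thus $b/2$ and $2a$ are independent, each with the law of $G_\Sigma/\sqrt{68n}$.

Put $\widetilde F(x)=F(x)+F(-x)$. Convexity gives $F(a\pm b)\ge2F(\pm b/2)-F(-a)$ and $2\widetilde F(a)\le\widetilde F(2a)$. By (14),
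$$E_{a+b}(\widehat w)+E_{a-b}(\widehat w)\ge2\widetilde F(b/2)-\widetilde F(2a).$$
Let $M$ be a median of $\widetilde F(b/2)$. Since $\widetilde F\ge h_K-\varepsilon$,
$$M\ge\frac{\Gamma}{3\sqrt{68n}}-\varepsilon>2\varepsilon.$$
With probability at least $1/4$, both $\widetilde F(b/2)\ge M$ and $\widetilde F(2a)\le M$. On this event, one of the two excess risks exceeds $\varepsilon$. The triples $(a,\widehat w,b)$ and $(a,\widehat w,-b)$ have the same law, so $\mathbb P\{E_\theta(\widehat w)>\varepsilon\}\ge1/8$.

The prior gives mass at most $2de^{-8n}<1/16$ to inadmissible $\theta$. Hence some admissible $\theta$ has failure probability at least $1/16>\delta$. ∎
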